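# Exact Tagging in Nearly Linear Expected Time: The Most Probable Sentence Problem for Almost Every Finite-State Grammar

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the most probable tag sequence of a sentence is NP-hard, even for one fixed finite-state model, and the known entropy bounds on exact search grow exponentially with sentence length. This leaves open whether typical sentences are easy or merely less hard. In this paper we show that, for almost every right-linear pCFG with positive rule probabilities, the Most Probable Sentence problem can be solved exactly in expected time $\mathcal{O}(n^{1+\varepsilon})$. The sentences may be drawn from the grammar itself, or from any fixed source whose next-word probabilities are bounded away from zero. We place no bound on ambiguity and add no noise to the sentence. The main step is an isolation theorem for a model with only finitely many parameters: the entropy of the words, however small, separates the best tag sequence from the second best. The exceptional set of grammars cannot be removed unless NE = ZPE.

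## 1 Introduction

Many decoding problems in natural language processing are NP-hard because the score of an answer is a sum over hidden derivations. We solve them routinely nonetheless. Corlett and Penn (2021) proposed to explain this by holding the model fixed, drawing inputs from a typical distribution, and relating running time to entropy. Their test case was the Most Probable Sentence (MPS) problem. They bounded the cost of an $A^*$ search by $\mathcal{O}(n^4p(s)/p^*(s))$, where $p(s)$ is the probability of the sentence and $p^*(s)$ is its joint probability with the best tag sequence. They then bounded this ratio in terms of $2^{nH}$, where $H$ is the per-word entropy of the tree given the sentence.

The ratio really is exponential once a constant fraction of the words are ambiguous, as we check for our grammars in Section 3. An explanation of why typical sentences are easy must therefore come from somewhere else.

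We give one for finite-state grammars. It rests on two other entropies. The first measures how many tag sequences can be optimal for a stretch of words as its context varies. For almost every grammar, this entropy is zero. The second is the entropy of the words themselves, which works in the decoder's favour, since unpredictable words break ties. Because the second exceeds the first, a decoder can find and certify the exact optimum of a typical sentence while remembering only $\mathcal{O}(\log n)$ tags.

Section 3 states the result and Section 4 describes the algorithm. Sections 5 and 6 show that the first entropy vanishes. Section 7 uses the second to bound the running time. Section 8 shows that some grammars must be excluded, and Section 9 discusses other models and sources.

## 2 Previous Work

The MPS problem is NP-complete (Sima'an, 2002), and closely related problems are hard for probabilistic automata and HMMs (Casacuberta and de la Higuera, 2000; Lyngsø and Pedersen, 2002). Brejová et al. (2007) prove hardness for one specific HMM, and give structural conditions under which decoding is polynomial. Wu and He (2020) give such conditions for maximizing over products of fixed matrices.

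Other guarantees are polynomial in the inverse probability of the answer (de la Higuera and Oncina, 2013; Corlett and Penn, 2021; Shorvon et al., 2026). These give polynomial time when the posterior has min-entropy $\mathcal{O}(\log n)$, whereas ours will generally have min-entropy $\Theta(n)$. For a fixed finite-state model, the approximation scheme of de Campos (2011) finds a nearly optimal sequence in polynomial time. It does not identify the optimum, since two scores can be exponentially close.

The usual way to pass from approximate to exact optimization is an isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006), and we follow that plan. Those lemmata need a fresh random weight for each decision. A fixed grammar reuses the same few weights throughout an arbitrarily long sentence, and the words supply only discrete randomness. Proving isolation under these conditions is our main technical contribution.

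Our tools are related to ergodic optimization. Optimal orbits are periodic for generic Lipschitz potentials (Contreras, 2016), and have zero entropy for dominated $2\times2$ matrix products under a non-overlapping condition (Bochi and Rams, 2016). Hao et al. (2026) divide an infinite-dimensional space of potentials into countably many pieces, each with a common low-entropy subshift, before estimating probabilities. Section 7 uses a similar division. The use of higher derivatives to rule out near-coincidences in an analytic family follows Hochman (2014).

## 3 Tagging with a Fixed Grammar

Fix $m\ge2$ nonterminals $X_1,\dots,X_m$, a finite tag set $T$, and a finite vocabulary $\Sigma$ of at least two words. Fix also a lexicon, which is any subset of $T\times\Sigma$ in which every tag and every word occurs. A *grammar* assigns a positive weight to each of the following rules:

- $S\to X_i$, with weight $u_i$,
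- $X_i\to t\,X_j$, with weight $B_t[i,j]$,
- $X_i\to$ the empty string, with weight $v_i$, and
- $t\to w$, for $(t,w)$ in the lexicon, with weight $e(t,w)$.

We put $e(t,w)=0$ outside the lexicon and write $\theta$ for the vector of all weights. For a sentence $s$ and a tag sequence $\sigma$ of length $n$, let

$$B_\sigma=B_{\sigma_1}\cdots B_{\sigma_n},\qquad W(s,\sigma)=\Big(\prod_i e(\sigma_i,s_i)\Big)B_\sigma .$$

The total weight of the trees with yield $s$ and tags $\sigma$ is $p(s,\sigma)=uW(s,\sigma)v$. We call $\sigma$ *licensed* for $s$ if this is nonzero.

**Most Probable Sentence Problem (MPS) for a fixed grammar**

*Instance:* A sentence $s$.
*Question:* Which tag sequence $\sigma$ maximizes $p(s,\sigma)$?

A *source* is a sequence of distributions, one on each $\Sigma^n$. It is *diffuse* if there is a $\varphi>0$ such that every word has probability at least $\varphi$ in every position, whatever words precede it. It need not be stationary or Markov. A grammar's *own source* draws $s\in\Sigma^n$ in proportion to $p(s)=\sum_\sigma p(s,\sigma)$.

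We count arithmetic operations and comparisons at unit cost, and take logarithms to base 2. We will prove the following:

**Theorem 3.1** *Fix a diffuse source. For Lebesgue-almost every grammar and every $\varepsilon>0$, there is a deterministic algorithm that:*

- *solves the MPS problem exactly on every sentence,*
- *takes expected time $\mathcal{O}(n^{1+\varepsilon})$, both on the fixed source and on the grammar's own source, and*
- *takes time $\mathcal{O}(2^{\varepsilon n})$ in the worst case.*

*The same holds for almost every pCFG with these rules.*

To compare this with earlier bounds, suppose that all weights lie in $[1/K,K]$. Any two tags for a word $w$ satisfy $e(t',w)B_{t'}\ge K^{-4}e(t,w)B_t$ entrywise. A sentence with $k$ ambiguous words therefore has $p(s)/p^*(s)\ge(1+K^{-4})^k$. If the lexicon has even one ambiguous word, the bound of Corlett and Penn (2021) is exponential on typical sentences.

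**Proof of Theorem 3.1:** For weighted grammars, this follows from Lemmata 4.2, 7.1 and 7.3 below.

For pCFGs, consider the open set of weights with finite total mass. Renormalization (Chi, 1999) identifies this set diffeomorphically with pairs consisting of a pCFG and a positive mass for each nonterminal and tag. It conjugates every $W(s,\sigma)$ by one positive diagonal matrix, and multiplies every $p(s,\sigma)$ by one constant. The conclusions of Theorem 6.1, Lemma 7.1 and Theorem 7.2 are unaffected by these changes. By Fubini's theorem, they hold for almost every pCFG, and they are all that the algorithm needs. ■

## 4 Analysis of the Problem and an Algorithm

For a vector or matrix, $\|\cdot\|$ is the sum of the absolute values of the entries. The *direction* of a positive vector $\alpha$ is $\alpha/\|\alpha\|$. A *context* is a nonzero, nonnegative row $\alpha$ together with such a column $\beta$. A *factor* of a string is a contiguous substring. Let $Q$ be the box of grammars with all weights in $[1/K,K]$, where $K$ is large.

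By Birkhoff (1957), a matrix with entries in $[1/K,K]$ maps the nonnegative cone into a set of diameter at most $4\ln K$ in Hilbert's projective metric. It also contracts that metric by a factor of at most $\rho=(K^2-1)/(K^2+1)$. In addition, the entries of any nonempty product of such matrices are within a factor $K^4$ of one another. Thus:

**Lemma 4.1** *There is a constant $C_0$ such that, for every $\theta\in Q$:*

*(a) If $|x|=j\ge1$, the directions of $\alpha B_x$ in any two contexts agree coordinatewise within a factor $1+C_0\rho^j$. So do those of $B_x\beta$.*

*(b) If two licensed sequences $\sigma,\sigma'$ share their first $j$ and last $j$ tags, where $j\ge0$, then $\alpha W(s,\sigma)\beta/\alpha W(s,\sigma')\beta$ varies with the context by a factor of at most $1+C_0\rho^j$.*

Call $\sigma$ a *candidate* for $s$ if it maximizes $\alpha W(s,\cdot)\beta$ in some context, and let $\mathrm{Opt}(s)$ be the set of candidates. A factor of a candidate is a candidate for the corresponding words, since we can absorb the rest of the sequence into the context. So $N(\ell)=\max_{|s|=\ell}|\mathrm{Opt}(s)|$ is submultiplicative, and we can define the *candidate entropy*

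$$\kappa(\theta)=\lim_{\ell\to\infty}\frac{\log N(\ell)}{\ell}=\inf_\ell\frac{\log N(\ell)}{\ell}.$$

Being a candidate is a semialgebraic condition on $\theta$, so the sets of grammars considered below are measurable.

Given $\eta>\kappa(\theta)$, choose $\ell$ with $N(\ell)\le2^{\eta\ell}$, and tabulate $\mathrm{Opt}(s)$ for $|s|\le\ell$. This table has constant size. A sequence is *shortlisted* if all of its factors of length at most $\ell$ are candidates. Every optimal sequence is shortlisted, and any $L$ words have at most $|T|^\ell2^{\eta L}$ shortlisted sequences.

Our algorithm is a beam search with hypothesis recombination. The *forward vector* of a tag prefix $x$ of length $i$ is $uW(s_1\cdots s_i,x)$. A *pass with memory $L$* reads the sentence from left to right, and at each word it does the following:

- It extends every stored prefix by every tag, retaining the shortlisted results.
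- It groups these by their last $L$ tags, or by all of their tags if they are shorter.
- In each group, it keeps at most two prefixes, those whose forward vectors have the greatest norms.

Let $p_1\ge p_2$ be the two best values of $p(s,\cdot)$ among the final survivors, with $p_2=0$ if there is only one. Put $\Gamma=(1+C_0\rho^L)^n$. The pass *accepts* its best survivor if $p_1>\Gamma p_2$ or $L\ge n$. We run passes with $L=\ell,2\ell,4\ell,\dots$ until one accepts. Using back-pointers and a trie for the groups, a pass takes time $\mathcal{O}(nL2^{\eta L})$.

Define the *gap* $g(s)$ so that $1+g(s)$ is the ratio between the scores of the best and second-best tag sequences. It is zero if they tie, and infinite if only one sequence is licensed.

**Lemma 4.2** *An accepted sequence is optimal. A pass accepts whenever $1+g(s)>\Gamma$.*

**Proof:** If $L\ge n$, no shortlisted prefix is discarded. Otherwise, suppose that a prefix of an optimal sequence is discarded. Attach the remainder of that sequence to each of the two prefixes kept in its group. Both results are shortlisted, since $L\ge\ell$. By Lemma 4.1(a), both score at least $p^*(s)/(1+C_0\rho^L)$.

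Whenever a member of this pair is later discarded, apply the same operation to that member to get a new pair. We do this at most once per word, so two final survivors score at least $p^*(s)/\Gamma$. In this case the pass rejects, and $1+g(s)\le\Gamma$.

If the pass accepts, or if $1+g(s)>\Gamma$, the optimal sequence must therefore survive. Both claims follow. ■

It remains to show that $\kappa=0$ and that the gap is rarely small.

## 5 Initial Analysis

Both questions concern near-ties. Let $a(x)$ be the direction of $uB_x$, and $b(z)$ that of $B_zv$.

Let $\Omega$ be the set of $\theta\in Q$ with $|\det B_t|\ge1/K$ for all $t$. As $K$ grows, these sets cover almost every grammar, so we may work in one of them. Choose $\Lambda$ with $\|B_t\|\|B_t^{-1}\|\le\Lambda$ on $\Omega$, and a positive integer $D$ with $\Lambda\le\rho^{-D/6}$. Each positive integer $r$ then determines the scales

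$$L=Dr,\qquad \xi=\rho^{L/3},\qquad\text{so that }\ \Lambda^r\le\xi^{-1/2}.$$

The letters $C,c$ denote positive constants that may change between occurrences. They never depend on $n$, $r$ or the strings involved. In this section they are also independent of $\eta$ and $\ell$.

We will use the elementary inequality

$$\Big\|\frac{\alpha}{\|\alpha\|}-\frac{\alpha'}{\|\alpha'\|}\Big\|\le\frac{2\|\alpha-\alpha'\|}{\|\alpha\|}.\tag{1}$$

**Lemma 5.1** *Let $\alpha,\alpha'$ be positive rows whose directions are within $\mathcal{O}(\xi^3)$ of $a(x)$ and $a(x')$, respectively. Suppose that $\alpha b(z)/\alpha'b(z)=1+\mathcal{O}(\xi^3)$. For large $r$, one of the following holds:*

*(I) $\|a(x)-a(x')\|\le\xi$, or*

*(II) the row $\gamma=\alpha-\alpha'$ is nonzero and $|\gamma b(z)|\le\xi\|\gamma\|$.*

**Proof:** If (I) fails, then (1) gives $\|\gamma\|\ge\xi\|\alpha\|/4$. Hence $|\gamma b(z)|\le C\xi^3\|\alpha\|\le4C\xi^2\|\gamma\|$. ■

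So a near-tie requires either that two pasts look alike, or that the future lies close to a hyperplane. The next lemma will show that both are rare.

**Lemma 5.2** *For each $k$ there are $C,c>0$ such that, for all $\delta>0$:*

*(a) If $x,x'$ have different last tags, then*

$$\mathrm{vol}\{\theta\in Q:\|a(x)-a(x')\|\le\delta\}\le C\delta^c.$$

*(b) If $z_1,\dots,z_m$ have distinct prefixes of length $k$, then*

$$\mathrm{vol}\{\theta\in Q:|\det(b(z_1),\dots,b(z_m))|\le\delta\}\le C\delta^c.$$

**Proof:** We first extend $a(x)$ and $b(z)$ holomorphically to a connected complex neighbourhood $U$ of $Q$, with a bound independent of the string (compare Ruelle, 1979).

Let $\mathcal{C}$ be the compact subset of complex projective space on which $|y_i/y_j|\le2K^2$ and $|\arg(y_i/y_j)|\le\pi/4$ for all $i,j$. We may represent its points with $|\arg y_i|\le\pi/8$. If $B$ has entries in $[1/K,K]$, the coordinates of $By$ have moduli between $K^{-1}\cos(\pi/8)\|y\|$ and $K\|y\|$, and their arguments differ by less than $\pi/4$. So $B$ maps $\mathcal{C}$ into its interior, which also contains $v$. By compactness, this remains true for complex weights near $Q$. Since $|y_i/\sum_jy_j|\le2$ on $\mathcal{C}$, dividing $B_zv$ by its coordinate sum gives the extension. Rows are treated in the same way.

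Next we exhibit a grammar at which the determinants in (b) are uniformly bounded away from zero. Let

$$\nu(\tau)=\big(\tau^{m-1},\ \tau^{m-2}(1-\tau),\ \dots,\ (1-\tau)^{m-1}\big)^\top.$$

Choose injective affine maps $\psi_t:[0,1]\to(0,1)$ with disjoint images. Both $\psi_t(\tau)$ and $1-\psi_t(\tau)$ are positive combinations of $\tau$ and $1-\tau$. Expanding their products gives positive matrices $B_t$ with $B_t\nu(\tau)=\nu(\psi_t(\tau))$.

With $v=\nu(1/2)$, we have $B_zv=\nu(\tau_z)$, where $\tau_z$ lies in a compact interval determined by the first $k$ tags of $z$. These finitely many intervals are disjoint. Since $\det(\nu(\tau_1),\dots,\nu(\tau_m))=\pm\prod_{i<j}(\tau_i-\tau_j)$ and $\|\nu(\tau)\|\le1$, we have the desired lower bound.

For (a), use the transposed matrices and $u=\nu(1/2)^\top$. The interval is now determined by the last tag. The first coordinate of the direction of $\nu(\tau)$ is strictly increasing in $\tau$, so the first coordinate of $a(x)-a(x')$ is bounded away from zero. We take $K$ large enough that $Q$ contains both grammars.

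In each case we have a uniformly bounded family of holomorphic functions $F$ on $U$, real at real points, and bounded away from zero at one point. By Montel's theorem its closure is compact, and this closure does not contain the zero function. So for each $F_0$ in the closure and each $\theta_0\in Q$, some derivative of $F_0$ at $\theta_0$, of some order $j\ge0$ along some real direction, is nonzero. A lower bound on its magnitude persists for all $F$ near $F_0$ throughout a ball about $\theta_0$. Finitely many such neighbourhoods cover all pairs $(F_0,\theta_0)$.

A real function with $|f^{(j)}|\ge c'$ on an interval, where $j\ge1$, satisfies $|f|\le\delta$ on a set of length at most $C_j(\delta/c')^{1/j}$ (see Carbery et al., 1999). For $j=0$ that set is empty when $\delta<c'$. Apply this to the chords of each ball in the chosen direction, and integrate. ■

If $x,x'$ differ within their last $r$ tags, we can delete their common suffix $y$. The new directions are those of $a(x)B_y^{-1}$ and $a(x')B_y^{-1}$. By (1), this increases their distance by a factor of at most $2\Lambda^r\le2\xi^{-1/2}$. Thus:

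**Corollary 5.2.1** *If $x,x'$ have the same length and differ within their last $r$ tags, then (I) holds on a subset of $\Omega$ of volume at most $C2^{-cr}$.*

For (II), we need a bound for all hyperplanes at once, because $\gamma$ may depend on $\theta$ in a complicated way.

**Lemma 5.3** *Let $\mu$ be a distribution on tag strings of a common length at least $r$, not depending on $\theta$. Suppose that each prefix of length $r$ has probability at most $A2^{-hr}$, where $h>0$. Then*

$$\int_\Omega\ \sup_{\gamma\ne0}\ \mu\{z:|\gamma b(z)|\le\xi\|\gamma\|\}\,d\theta\le C2^{-cr},$$

*where $c$ depends on $h$, and $C$ on $h$ and $A$, but neither depends otherwise on $\mu$.*

**Proof:** Choose $k$ with $m^{1/k}\le2^{h/2}$, and put $J=\lfloor r/k\rfloor$. Arrange the prefixes of lengths $0,k,\dots,Jk$ that have positive probability into a tree.

Given $\theta$ and $\gamma$, let $f(y)$ be the probability of the event in the statement, conditional on the prefix $y$. Let $f_m(y)$ be the $m$th largest value of $f$ among the children of $y$, or zero if there are fewer than $m$. Then

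$$\mu(y)f(y)\le\mu(y)f_m(y)+\sum_{y'}\mu(y')f(y'),$$

where $y'$ ranges over the at most $m-1$ children with the largest values. Iterating from the root reaches at most $m^J$ leaves, each of probability at most $|T|^kA2^{-hr}$. So the event has probability at most

$$|T|^kA2^{-hr/2}+\sum_{y\text{ internal}}\mu(y)f_m(y).\tag{2}$$

Fix $y$ and $m$ distinct children. Draw strings $yz_1,\dots,yz_m$ independently from $\mu$, conditioned on the respective children. If all of them lie in the event, then the nonzero row $\gamma'=\gamma B_y$ satisfies

$$|\gamma'b(z_j)|\le\xi\Lambda^r\|\gamma'\|\le\xi^{1/2}\|\gamma'\|\qquad(j=1,\dots,m).$$

The columns $b(z_j)$ are bounded, so this forces $|\det(b(z_1),\dots,b(z_m))|\le C\xi^{1/2}$.

This last event does not mention $\gamma$. Hence $\sup_\gamma f_m(y)^m$ is at most the sum of its probabilities over the boundedly many choices of children. By Lemma 5.2(b) and Fubini's theorem, the integral of that sum is at most $C\xi^c$. Hölder's inequality gives $\int_\Omega\sup_\gamma f_m(y)\,d\theta\le C\xi^{c/m}$. The weights $\mu(y)$ in (2) sum to $J\le r$, and the lemma follows. ■

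## 6 The Entropy of the Candidates

The candidates depend on the grammar, whereas the estimates above concern strings chosen independently of it. We get around this by noting that only finitely many tables are possible at a given length $\ell$. When $\ell$ is large, stringing together random entries of a table produces a true candidate with a probability that decays only slowly.

**Theorem 6.1** *For almost every grammar, $\kappa(\theta)=0$.*

**Proof:** Suppose that $\kappa\ge\kappa_0>0$ on a subset of $\Omega$ of positive volume. Choose an integer $q\ge2$ with $q\kappa_0/2\ge1+\log|\Sigma|$. The quantity

$$Z_\theta(n)=\sum_{|s|=n}|\mathrm{Opt}_\theta(s)|^q$$

is submultiplicative. So $n^{-1}\log Z_\theta(n)$ converges to its infimum $\zeta(\theta)$, which is at least $q\kappa_0$ on our subset.

Let $\eta>0$, to be chosen at the end. There are an $\ell$ and a further subset $E$ of positive volume on which $Z_\theta(\ell)\le2^{(\zeta(\theta)+\eta)\ell}$, and on which the sets $\mathrm{Opt}_\theta(s)$ with $|s|=\ell$ do not depend on $\theta$. Write $Z$ for the common value of $Z_\theta(\ell)$. For a string $s$ made of blocks of $\ell$ words, let $\Pi(s)$ be the set of concatenations of candidates for its blocks. Then $\mathrm{Opt}_\theta(s)\subseteq\Pi(s)$ for all $\theta\in E$.

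Let $r$ be a large multiple of $\ell$, and put $R=2L+r$. We perform the following experiment, which does not depend on $\theta$:

- Draw $s\in\Sigma^R$ with probability $|\Pi(s)|^q/Z^{R/\ell}$, so that its blocks are independent.
- Split it as $s^1s^2s^3$, with lengths $L,r,L$.
- Draw $x\in\Pi(s^1)$, $y,y'\in\Pi(s^2)$ and $z\in\Pi(s^3)$ uniformly and independently.

The experiment *succeeds* for $\theta$ if both $xyz$ and $xy'z$ are candidates for $s$. For $\theta\in E$, put $\Delta(s)=|\mathrm{Opt}_\theta(s)|/|\Pi(s)|\le1$. By the Cauchy–Schwarz inequality,

$$\Pr[\text{success}]\ge\mathbb{E}\,\Delta^2\ge\mathbb{E}\,\Delta^q=\frac{Z_\theta(R)}{Z^{R/\ell}}\ge2^{-\eta R}.\tag{3}$$

We now bound this probability from above. Call an aligned stretch of $r$ words *poor* if its set $\Pi$ has at most $2^{\kappa_0r/2}$ members. Since $Z\ge2^{q\kappa_0\ell}$, a given stretch is poor with probability at most $|\Sigma|^r2^{-q\kappa_0r/2}\le2^{-r}$. So, except with probability $2\cdot2^{-r}+2^{-\kappa_0r/2}$, we have $y\ne y'$, and the first $r$ words of $s^3$ are not poor.

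On success, each of $xyz$ and $xy'z$ is at least as good as the other in some context. They share their first and last $L$ tags. By Lemma 4.1(b), their scores in the context $(u,v)$ have ratio $1+\mathcal{O}(\xi^3)$. Lemma 5.1 therefore applies to the forward vectors of $xy$ and $xy'$.

Condition on $s,x,y,y'$. Corollary 5.2.1 bounds alternative (I). Lemma 5.3 bounds alternative (II), with $\mu$ uniform on $\Pi(s^3)$, $A=1$ and $h=\kappa_0/2$. Integrating over $E$ and comparing with (3), we obtain

$$\mathrm{vol}(E)\,2^{-\eta(2D+1)r}\le C2^{-cr}.$$

The exponent $c$ does not depend on $\eta$, $\ell$ or $E$. Choosing $\eta<c/(2D+1)$ and letting $r$ grow gives a contradiction. ■

## 7 Bounding the Gap $g(s)$

We would now like to apply Lemma 5.3 to the tags of a random sentence. For this, the entropy of the words must reach the tags. Call a tag string *universal* if it is a candidate for every word string of its length. Factors of universal strings are universal. We call a grammar *responsive* if, for some $\ell_0$, it has no universal string of length $\ell_0$.

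Responsiveness is automatic if no tag is licensed for every word. In general, the alternative is easy to decode:

**Lemma 7.1** *For almost every grammar that is not responsive, there is a tag $t$ such that every optimal sequence equals $t$ except within a bounded distance of its ends. For such a grammar, the MPS problem takes time $\mathcal{O}(n)$.*

**Proof:** For almost every grammar, $e(t,\cdot)/e(t',\cdot)$ is nonconstant whenever $t\ne t'$ are both licensed for every word. Take a universal string of length $n+1$, and let $z,z'$ be its prefix and suffix of length $n$. Both are universal, so Lemma 4.1(b), with $j=0$, bounds $p(s,z)/p(s,z')$ above and below uniformly in $s$. Each position at which $z$ and $z'$ differ lets us change this ratio by a fixed factor through the choice of one word. There are therefore boundedly many such positions.

It follows that universal strings contain arbitrarily long constant runs. Hence, for some $t$, every $t^n$ is universal.

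This property of $t$ is preserved when $B_t$ is multiplied by a scalar greater than 1. On each ray obtained by scaling $B_t$, at most one grammar is the least with the property, and these grammars form a null set by Fubini's theorem. So we may assume that the property still holds when $B_t$ is multiplied by some $\lambda<1$.

Suppose that $\sigma$ has $k$ tags other than $t$. For any words $s$ of the same length, there is then a context in which the original weights satisfy

$$\alpha W(s,\sigma)\beta\le\lambda^k\,\alpha W(s,t^{|\sigma|})\beta.$$

If $\sigma$ begins and ends with $t^j$, the same holds in every context with an extra factor $1+C_0\rho^j$.

Taking $j=0$ shows that an optimal sequence has at most some constant number $k_0$ of other tags. Taking $j$ with $\lambda(1+C_0\rho^j)<1$ shows that none of these lies between two runs $t^j$. Any $(k_0+1)j$ consecutive positions contain such a run, so the other tags are confined to the ends. We can try all of the possibilities there. ■

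We come to the isolation theorem.

**Theorem 7.2** *Fix a diffuse source. For almost every responsive grammar, there are $C,c>0$ such that, for all $n\ge1$ and $\delta>0$,*

$$\Pr[g(s)\le\delta]\le Cn^3\delta^c,$$

*whether $s\in\Sigma^n$ is drawn from the fixed source or from the grammar's own source.*

**Proof:** Put $M_w=\sum_te(t,w)B_t$ and $M=\sum_wM_w$. Under a grammar's own source, the conditional probability that the next $j$ words are $w_1\cdots w_j$ has the form

$$\frac{\alpha M_{w_1}\cdots M_{w_j}\beta}{\alpha M^j\beta}\tag{4}$$

for positive $\alpha,\beta$. On $Q$, each $M_w$ is entrywise at least a constant times $M$. All of our sources are therefore diffuse with a common $\varphi$.

Fix $\ell_0$, and consider the grammars in $\Omega$ with $\kappa=0$ and no universal string of length $\ell_0$. We will use shortlists with $\ell\ge\ell_0$. Every block of $\ell_0$ tags fails to be a candidate for some choice of words. So, for every tag string $z$ of length $r$ and any preceding words,

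$$\Pr[z\text{ is shortlisted for the next }r\text{ words}]\le(1-\varphi^{\ell_0})^{\lfloor r/\ell_0\rfloor}\le A2^{-hr},\tag{5}$$

where $A$ and $h>0$ depend only on $\varphi$ and $\ell_0$.

Fix one $c>0$ that is valid in Corollary 5.2.1 and in Lemma 5.3 for this $h$, and that satisfies $\xi^{1/2}\le2^{-cr}$. Set $\eta=c/(8D)$.

*Dividing the grammars.* If a licensed string is not a candidate, then in every context some other string is strictly better. The normalized contexts form a compact set, and there are finitely many strings of length at most $\ell$. So, for each $\theta$ and $\ell$, there is a $\delta_0>0$ such that every sequence within a factor $1+\delta_0$ of optimal is shortlisted.

We can therefore divide our grammars into countably many measurable pieces $E$, within each of which:

- there is a common $\ell\ge\ell_0$ with $N(\ell)\le2^{\eta\ell}$,
- the table of candidates up to length $\ell$ is the same,
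- one value of $\delta_0$ works throughout, and
- corresponding weights agree within a factor $2^{\eta/4}$.

Fix a piece. From here on, $C$ may depend on it.

*Locating a near-tie.* Suppose that $g(s)\le\xi^3$, with $r$ large enough that $\xi^3\le\delta_0$. The best and second-best sequences $\sigma,\sigma'$ are then both shortlisted. Let $i$ be the last position at which they differ. Let $x,x'$ be their tags on the $\min(L,i)$ positions ending at $i$, and let $z$ be their common tags on the next $\min(L,n-i)$ positions.

Let $\hat\alpha(x)$ be the forward vector of greatest norm among the prefixes of length $i$ that end in $x$, with ties broken lexicographically. This vector depends neither on the words after position $i$ nor on $v$.

Let $\beta=W(s_{>i},\sigma_{>i})v$. Both $\hat\alpha(x)\beta$ and $\hat\alpha(x')\beta$ are at most $p^*(s)$. By Lemma 4.1(a), both are at least $p(s,\sigma')/(1+C_0\xi^3)$. Their ratio is thus $1+\mathcal{O}(\xi^3)$. By the same lemma, this remains true when we replace $\beta$ by $b(z)$, and the directions of $\hat\alpha(x),\hat\alpha(x')$ are within $\mathcal{O}(\xi^3)$ of $a(x),a(x')$. If a window reaches an end of the sentence, the corresponding approximation is exact.

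By Lemma 5.1, there are therefore a position $i$ and shortlisted strings $x,x',z$ on its windows, with $x,x'$ ending in different tags, for which either (I) holds, or (II) holds with $\gamma=\hat\alpha(x)-\hat\alpha(x')$. Given the words, each of these strings has at most $C2^{\eta L}$ possible values. We bound the integral over $E$ of the probability of this event at a given $i$.

*The fixed source.* There are three cases.

1. For (I), fix the words and sum Corollary 5.2.1 over $x,x'$. The result is at most $C2^{2\eta L-cr}$.

2. For (II) with $n-i\ge r$, condition on the first $i$ words. For each $\theta$, this leaves at most $C2^{2\eta L}$ possible rows $\gamma$. Define $\mu$ by drawing the next $\min(L,n-i)$ words, and then a uniformly random shortlisted string for them. This distribution does not depend on $\theta\in E$, and by (5) it satisfies the hypothesis of Lemma 5.3. For a given $\gamma$, the probability that some shortlisted $z$ satisfies (II) is at most $C2^{\eta L}$ times the $\mu$-probability of (II). The result is at most $C2^{3\eta L-cr}$.

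3. For (II) with $n-i<r$, fix the words and $x,x',z$. Since $|z|<r$, (II) implies $|\gamma B_zv|\le C\xi^{1/2}\|\gamma B_z\|$. The nonzero row $\gamma B_z$ does not depend on $v$. With the other weights fixed, $v$ is thus confined to a slab of width $\mathcal{O}(\xi^{1/2})$. Summing over the strings again gives at most $C2^{3\eta L-cr}$.

*The grammar's own source.* This source varies with $\theta$, so we compare it with one that does not. Take any grammar in $E$, replace $u$ and $v$ by vectors of ones, and let $P^0$ be the resulting grammar's own source. It is diffuse, so it satisfies (5).

The entries of each matrix product in (4) are within a constant factor of one another. So (4) is at most $C\|M_{w_1}\cdots M_{w_j}\|/\|M^j\|$. Within $E$, the entries of each $M_w$ vary by a factor of at most $2^{\eta/2}$. Hence (4) is at most $C2^{\eta j}P^0(w_1\cdots w_j)$.

Case 1 involves only one window of at most $L$ words. So does case 2, once we have conditioned on the past and taken the supremum over $\gamma$. We may draw that window from $P^0$ at the cost of a factor $C2^{\eta L}$. In case 3, replacing $v$ by a vector of ones changes the probability of a sentence by a factor of at most $K^2$, and we can then integrate over $v$ as before.

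*Conclusion.* Summing over $i$ gives, for either source,

$$\int_E\Pr_{s\in\Sigma^n}[g(s)\le\rho^{Dr}]\,d\theta\le Cn2^{4\eta Dr-cr}=Cn2^{-cr/2}.$$

After enlarging $C$, this holds for all $r\ge1$. The function

$$\sum_{n,r\ge1}n^{-3}2^{cr/4}\Pr_{s\in\Sigma^n}[g(s)\le\rho^{Dr}]$$

is therefore integrable over $E$, and so is finite almost everywhere. Where it is finite, its terms are bounded. This is the claimed estimate for $\delta=\rho^{Dr}$, with a new exponent, and other values of $\delta$ follow by monotonicity. By Theorem 6.1, the countably many choices of $K$, $\ell_0$ and $E$ cover almost every responsive grammar. ■

**Lemma 7.3** *For almost every responsive grammar and every $\varepsilon>0$, the algorithm of Section 4 has the running times stated in Theorem 3.1, provided that $\eta$ is small enough.*

**Proof:** By Theorem 6.1, the algorithm may use any $\eta>0$. The gap does not depend on this choice, so neither do the constants in Theorem 7.2.

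If $nC_0\rho^L\le1$, then $\Gamma\le1+2nC_0\rho^L$. By Lemma 4.2 and Theorem 7.2, there are thus $A',c'>0$, independent of $\eta$, such that a pass with memory $L\ge A'\log n$ rejects with probability at most $C2^{-c'L}$.

The first pass and the passes with $L\le2A'\log n$ cost $\mathcal{O}(n^{1+2\eta A'}\log n)$ in total. Any later pass runs with probability at most $C2^{-c'L/2}$ and costs $\mathcal{O}(nL2^{\eta L})$. If $\eta<c'/2$, the later passes contribute $\mathcal{O}(n)$ in expectation.

In the worst case, the last pass has $L\le\max(\ell,2n)$, and the total cost is $\mathcal{O}(n^22^{2\eta n})$. Taking $\eta$ small gives both bounds. ■

## 8 The Exceptional Grammars

One might suspect that positive weights alone make the problem easy, since they make the model forget its past. The following adaptation of standard encodings (Turakainen, 1969; Blondel and Canterini, 2003) shows that they do not. Here NE and ZPE are nondeterministic and zero-error randomized time $2^{\mathcal{O}(n)}$.

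**Theorem 8.1** *Unless NE = ZPE, there is a grammar of the form in Section 3, with rational weights, for which no Turing machine solves the MPS problem in expected polynomial time on the grammar's own source.*

**Proof:** Let $\mathcal{L}$ be a unary language accepted by a nondeterministic one-tape machine in polynomial time. We write a run as a list of configurations of equal width, each annotated with its chosen move, with the last one marked and followed by padding. These symbols are our tags.

Let $\mathcal{R}$ be the regular language of lists of individually well-formed configurations, with legal moves, that begin with an initial configuration and end with a marked, accepting one. One deterministic finite-state transducer $h_1$ outputs the successor of each unmarked configuration. Another, $h_2$, outputs every configuration except the first. Both erase annotations and padding. A string in $\mathcal{R}$ is an accepting run exactly when $h_1(\sigma)=h_2(\sigma)$.

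Let $\mathrm{val}$ read a string as a numeral with nonzero digits, and let $k(\sigma)$ be the input length in the first configuration. Define

$$F(\sigma)=-[\sigma\notin\mathcal{R}]-\big(\mathrm{val}\,h_1(\sigma)-\mathrm{val}\,h_2(\sigma)\big)^2-\big(|\sigma|-k(\sigma)^d\big)^2.$$

For a large constant $d$ and all $k\ge2$, the maximum of $F$ over strings of length $k^d$ is zero exactly when $1^k\in\mathcal{L}$.

The functions computed by weighted automata are closed under linear combinations, pointwise products and composition with such transducers (Berstel and Reutenauer, 2011). So $F(\sigma)=u'B'_\sigma v'$ for rational vectors and matrices of some dimension $m-1$. Let $\mathbf{1}$ be the column of $m$ ones. Choose rational matrices $Y,Y'$ with $Y'Y=I_{m-1}$, $\mathbf{1}^\top Y=0$ and $Y'\mathbf{1}=0$. Put

$$B_t=\tfrac1m\mathbf{1}\mathbf{1}^\top+\delta YB'_tY',\qquad u=\tfrac1m\mathbf{1}^\top+\delta u'Y',\qquad v=\mathbf{1}+\delta Yv'.$$

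These are positive for a small rational $\delta>0$, and $uB_\sigma v=1+\delta^{|\sigma|+2}F(\sigma)$.

Take two words, and let $e(t,w)=1/2$ throughout. The grammar's own source is uniform, and an optimal tag sequence for any sentence of length $k^d$ decides whether $1^k\in\mathcal{L}$. An expected polynomial-time decoder would place $\mathcal{L}$ in ZPP. If this holds for every unary language in NP, then NE = ZPE by the usual padding argument (Book, 1974). ■

## 9 Other Applications

Probabilistic transducers and latent-state CRFs can have a separate matrix for each pair of an input symbol and an output label. When these matrices are positive, we can take the pairs as our tags, each licensed for a single word. Theorem 3.1 then applies to almost every such model.

For these models we can say more. The proof used the diffuseness of the fixed source only to obtain (5), and a tag string now determines its words. So it is enough that the source have a positive min-entropy rate: for some $A$ and $h>0$, every string of $r$ words has probability at most $A2^{-hr}$ given the preceding words. The rate may be arbitrarily small, and the source may forbid most strings.

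Theorem 7.2 also has two consequences that do not involve the table of candidates. For almost every responsive grammar, with probability $1-\mathcal{O}(1/n)$:

- Recombining hypotheses on their last $\mathcal{O}(\log n)$ tags is exact and takes polynomial time, even with no shortlist. The proof of Lemma 4.2 applies unchanged.
- Only $\mathcal{O}(\log n)$ bits of each weight matter. Rounding to $j$ bits changes every score by a factor $1+\mathcal{O}(n2^{-j})$, which cannot close an inverse-polynomial gap when $j$ is a large enough multiple of $\log n$.

## 10 Conclusions

For almost every positive finite-state grammar, typical sentences can be tagged exactly in nearly linear time, even when the best tag sequence has exponentially small posterior probability. The comparison that matters is between the entropy of the candidates, which is zero, and the entropy of the words, which is positive. Grammars that remain hard on their own sentences exist unless NE = ZPE, but they form a null set.

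The result has limits. Its constants depend on the grammar and are not explicit, and a statement about almost every grammar does not certify any particular one. We have also assumed that the grammar is right-linear and has no zero weights outside the lexicon. For general pCFGs, a phrase boundary can carry information over long distances, and Lemma 4.1 has no evident counterpart. Whether almost every such grammar is easy on its own sentences remains open.
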